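# A Short Proof that Generalised Conditional Probability Generates Graphoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson gave conditions under which an uncertainty measure, with values in an arbitrary set, generates a semi-graphoid or a graphoid by symmetrisation. We give a short proof of this theorem. One direction of independence is settled first, by comparing four functions. This fixes the positions at which conditioning is undefined, and the other direction then follows by substitution. The proof needs no side condition on the operator which forms joint distributions, and it allows strict positivity to be weakened to connectedness.

## 1 INTRODUCTION

Graphical reasoning about independence rests on the graphoid properties [Pearl, 88] (see also [Dawid, 79]), so it is natural to ask how little of probability theory they require. An answer is given in [Wilson, 94] for *Generalised Conditional Probability on Product Spaces* (GCPP), where the values have neither an arithmetic nor an ordering. The main theorem there, Proposition 5, gives conditions under which the symmetric part of conditional independence is a semi-graphoid or a graphoid.

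That paper states its results without proofs, apart from a sketch of one case, and we know of no later proof in the same generality. The route it indicates is to verify ten properties, five for each direction of independence. Undefined conditionals are an obstacle on this route, and two special hypotheses deal with them: a side condition for Contraction, and strict positivity for Intersection. Related semi-graphoid theorems appear in [Friedman and Halpern, 95, Theorem 4.3] and [Halpern, 01, section 4], but these assume analogues of addition and multiplication on the values.

We show that the obstacle disappears if the two directions are taken in the right order. The first direction forces the possible values to form a product set. The tables compared in the second direction are then undefined in the same places, and a single substitution argument gives Decomposition, Weak Union, Contraction and Intersection together.

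Sections 2 and 3 give the definitions. Section 4 treats the first direction. Section 5 treats the second and deduces the theorem, using no outside result. Section 6 compares the proof with earlier work.

## 2 INDEPENDENCE STRUCTURES

Throughout, $U$ is a finite set, $X,Y,W,Z$ are disjoint subsets of $U$, and juxtaposition denotes union. An *independence structure* $K$ is a set of triples of disjoint subsets of $U$. Its *reflection* is given by $K^R(X,Z,Y)\iff K(Y,Z,X)$, and its *symmetric part* is $K^S=K\cap K^R$.

Consider the following three statements about $K$.

($\alpha$) $K(X,Z,YW)$.

($\beta$) $K(X,ZY,W)$ and $K(X,Z,Y)$.

($\gamma$) $K(X,ZY,W)$ and $K(X,ZW,Y)$.

**The Graphoid Properties**

- $K(X,Z,\emptyset)$ (Trivial Independence)
- $K=K^R$ (Symmetry)
- $\alpha\Rightarrow\beta$ (Decomposition and Weak Union)
- $\beta\Rightarrow\alpha$ (Contraction)
- $\gamma\Rightarrow\alpha$ (Intersection)

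$K$ is a *graphoid* if these hold for every choice of $X,Y,W,Z$. For a *semi-graphoid*, Intersection is not required. This way of grouping the properties is standard; see, e.g., [Boege, 25].

## 3 GENERALISED CONDITIONAL PROBABILITY

The notions in this section come from [Wilson, 94].

### 3.1 THE BASIC DEFINITIONS

Each element of $U$ is a variable with finitely many values. Write $\underline X$ for the set of joint values of $X$, with $\underline\emptyset=\{\top\}$. Lower-case letters denote values of the corresponding sets, and $u_X$ is the projection of $u\in\underline U$ onto $X$.

Let $D$ be a set with two distinct special elements, $0$ ('impossible') and $\infty$ ('undefined'). A *GCPP* $\rho$ assigns an element $\rho(x|y)\in D$ to each pair of values of disjoint sets. Abbreviating $\rho(x|\top)$ to $\rho(x)$, it must satisfy

(G1) $\rho(x)=0$ if and only if $\rho(xy)=0$ for all $y\in\underline Y$;

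(G2) $\rho(x|y)=\infty$ if and only if $\rho(y)=0$.

Call $x$ *possible* if $\rho(x)\ne0$, and let $\Omega$ be the set of possible elements of $\underline U$. By (G1), the possible values of $X$ are exactly the $u_X$ with $u\in\Omega$.

Put $\rho_z(x|y)=\rho(x|yz)$. The *table* $\rho_z^{X|Y}$ is this function on $\underline X\times\underline Y$, and $\rho_z^X$ means $\rho_z^{X|\emptyset}$. We call $\rho$ *full* if $\rho_z$ is a GCPP over $U\setminus Z$ for every $Z$ and every possible $z$. In that case (G2), applied to $\rho_z$ and then to $\rho$, gives $\rho(x|z)=0\iff\rho(\top|xz)=\infty\iff\rho(xz)=0$. Thus a full GCPP satisfies

(F) for possible $z$, the value $xz$ is possible if and only if $\rho(x|z)\neq0$.

### 3.2 THE TWO INDEPENDENCE STRUCTURES

$I_\rho(X,Z,Y)$ means that $\rho(x|yz)=\rho(x|z)$ whenever $yz$ is possible.

$I'_\rho(X,Z,Y)$ means that $\rho(x|yz)=\rho(x|y'z)$ whenever $yz$ and $y'z$ are possible.

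A GCPP for which these two structures coincide is called *weakly conditional-coherent*.

## 4 COHERENCE AND THE INTERSECTION PROPERTY

A *rook move* in $\underline Y\times\underline W$ changes only $y$ or only $w$. The pair $(Y,W)$ is *$\rho,Z$-connected* if, for each $z$, any two elements of $\{yw: ywz\text{ is possible}\}$ are joined by a sequence of rook moves within that set. $U$ is *$\rho$-connected* if this holds for all disjoint $Y,W,Z$. When $\rho$ is non-zero on $\underline U$, two moves always suffice, so $U$ is $\rho$-connected.

### Proposition 1

Let $\rho$ be a weakly conditional-coherent GCPP and let $K=I_\rho$. Then $\alpha\Leftrightarrow\beta$. If $(Y,W)$ is $\rho,Z$-connected, then also $\gamma\Rightarrow\alpha$.

**Proof.** For $B\subseteq YW$ define a function on $\Omega$ by $f_B(u)=\rho^X_{u_{ZB}}$. For disjoint $A,B\subseteq YW$, the statement $I_\rho(X,ZB,A)$ says that $f_{AB}=f_B$, while $I'_\rho(X,ZB,A)$ says that $f_{AB}$ depends only on $u_{ZB}$. By coherence these are equivalent. Our three statements read

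$$\alpha:\ f_{YW}=f_\emptyset,\qquad \beta:\ f_{YW}=f_Y=f_\emptyset,\qquad \gamma:\ f_{YW}=f_Y=f_W.$$

Clearly $\beta\Rightarrow\alpha$. Under $\alpha$, the function $f_{YW}$ depends only on $u_Z$, hence only on $u_{ZY}$, so it equals $f_Y$; this gives $\beta$. Under $\gamma$, it is unchanged by rook moves with $z$ fixed. By connectedness it then depends only on $u_Z$, so it equals $f_\emptyset$; this gives $\alpha$. ∎

## 5 GENERATING GRAPHOIDS

### 5.1 JOINTS, CONDITIONALS AND MARGINALS

The remaining hypotheses come from Proposition 4 of [Wilson, 94]. Each is required for all disjoint $V,W,Y\subseteq U$ and all possible $v\in\underline V$. The last four assert the existence of a function, which may depend on the three sets but not on $v$.

(T) $\rho(\top|v)=\rho(\top)$.

(M) $\rho_v^{Y}=M(\rho_v^{WY})$.

(C) $\rho_v^{W|Y}=C(\rho_v^{WY})$.

(J) $\rho_v^{WY}=J(\rho_v^{W|Y},\rho_v^{Y})$.

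(S) $\rho_v^{WY}=S(\rho_v^{W|Y},\rho_v^{Y|W})$.

To use these functions we need tables which are equal. Independence only provides tables which agree where both are defined. The first paragraph of the next proof closes this gap.

### Proposition 2

Let $\rho$ be a full GCPP satisfying (M), (C) and (J), and suppose that $I_\rho(X,Z,YW)$. Then, for these sets and $K=(I'_\rho)^R$, we have $\alpha\Leftrightarrow\beta$. If (S) holds, then also $\gamma\Rightarrow\alpha$.

**Proof.** Fix a possible $z$, and let $x$ range over the values with $xz$ possible. If $ywz$ is possible, then $\rho(x|ywz)=\rho(x|z)\ne0$, and so $xywz$ is possible; here we have used (F) twice. The converse holds by (G1). Hence

$$\{yw: xywz\text{ is possible}\}\ \text{ does not vary with }x.\tag{$*$}$$

For disjoint $A,B\subseteq YW$ put $t_{A|B}(x)=\rho_{xz}^{A|B}$. By (G1) and (G2), the entry $a|b$ of this table differs from $\infty$ exactly when $b$ lies in the projection onto $B$ of the set in $(*)$. So the positions of $\infty$ do not vary with $x$.

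Now $K(X,ZB,A)$, which is $I'_\rho(A,ZB,X)$, says that for each $z$ any two tables $t_{A|B}(x)$ and $t_{A|B}(x')$ agree wherever neither is $\infty$. It therefore says that $t_{A|B}$ is constant in $x$ for each $z$. Our three statements thus assert the constancy of

$$\alpha:\ t_{WY},\qquad \beta:\ (t_{W|Y},\,t_Y),\qquad \gamma:\ (t_{W|Y},\,t_{Y|W}),$$

where $t_A=t_{A|\emptyset}$. Take $V=XZ$. Then $(C,M)$ maps the first of these to the second, $J$ maps the second to the first, and $S$ maps the third to the first. A function of a constant is constant. ∎

### 5.2 THE MAIN THEOREM

### Proposition 3

Let $\rho$ be a full, weakly conditional-coherent GCPP satisfying (T), (M), (C) and (J). Then $I_\rho^S$ is a semi-graphoid. If also (S) holds and $U$ is $\rho$-connected, then $I_\rho^S$ is a graphoid.

**Proof.** Symmetry holds by construction. Trivial Independence holds because $I_\rho(X,Z,\emptyset)$ is a tautology and (T) gives $I_\rho(\emptyset,Z,X)$.

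Take any of the required implications $\alpha\Rightarrow\beta$, $\beta\Rightarrow\alpha$, $\gamma\Rightarrow\alpha$, and suppose that its premise holds for $I_\rho^S$, that is, for both $I_\rho$ and $I_\rho^R$. Proposition 1 gives its conclusion for $I_\rho$. Since $\alpha$ is either the premise or the conclusion, we now have $I_\rho(X,Z,YW)$. So Proposition 2 gives the conclusion for $(I'_\rho)^R=I_\rho^R$ as well. ∎

This contains Proposition 5 of [Wilson, 94], whose hypotheses correspond to ours as follows.

- Wilson's conditions (i), (ii) and (iii) give (T), (M) and (C).
- Condition (iv) gives fullness and (J). It has a further clause, (b), that $J(g,h)$ ignores the entries $g(w|y)$ with $h(y)=0$. We do not need this clause.
- Condition (v) gives (S) and requires $\rho$ to be non-zero on $\underline U$. We need only connectedness.

### Example

The last weakening is strict. A probability function P is full and satisfies (T). It is weakly conditional-coherent because $\mathrm P(x|z)$ is a weighted average of the defined values $\mathrm P(x|yz)$. Summation, division and multiplication (with $\infty\cdot0=0$) supply $M$, $C$ and $J$.

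If $U$ is P-connected then (S) holds too, by the familiar ratio argument [Brook, 64; Arnold and Press, 89]. The table $\mathrm P_v^{W|Y}$ reveals the support of $\mathrm P_v^{WY}$. The two conditional tables give the ratio of the joint probabilities across each rook move in that support. Connectedness and normalisation then determine $\mathrm P_v^{WY}$.

So, for two binary variables, the uniform distribution on $\{00,01,11\}$ meets every hypothesis of Proposition 3, although it fails Wilson's condition (v).

### 5.3 THE ONE-SIDED RESULTS

The proof of the theorem is complete. Wilson's Propositions 1, 2 and 4 state the separate one-sided properties under fewer hypotheses, and these can be read off from the same functions.

*Intersection for $I'_\rho$ needs no coherence.* Its premises say directly that $f_{YW}$ is unchanged by rook moves, and its conclusion says that $f_{YW}$ depends only on $u_Z$. So connectedness suffices.

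*Contraction for $I_\rho$ needs no coherence*, being transitivity of equality. Likewise, given $f_{YW}=f_\emptyset$, the equations $f_Y=f_\emptyset$ and $f_{YW}=f_Y$ are equivalent. So Decomposition and Weak Union are equivalent for every $I_\rho$.

*The properties of $(I'_\rho)^R$ hold separately.* Trivial Independence follows from (T). For the others, $(*)$ was needed only to pass from an independence statement to the constancy of a table. Tables $t_A$ never contain $\infty$, so (M) alone gives Decomposition and (C) alone gives Weak Union. If $\rho$ is full and $t_Y$ is constant, then (F) and (G2) fix the positions of $\infty$ in $t_{W|Y}$, so (J) gives Contraction. If $\rho$ is non-zero on $\underline U$, no table contains $\infty$, so (S) gives Intersection.

## 6 DISCUSSION

Several ingredients of the proof are old.

- Reading independence as the statement that a conditional distribution depends only on some of its arguments goes back at least to [Dawid, 79].
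- The rook condition for GCPPs is Wilson's, who credits [Studený, 89] with a similar result for probability. Propagating an equality along rook moves is the usual argument for Intersection; see [San Martín et al., 05; Fink, 11; Peters, 15] and the survey [Boege, 25].
- Substitution of equal tables is sketched in [Wilson, 94] for $M$ with $Z=\emptyset$, a case in which no undefined entries arise.
- Property $(*)$ is variation independence [Dawid, 01], which is well known to follow from probabilistic independence.
- The two directions of the graphoid properties are studied for sets of probabilities in [Cozman and Walley, 05].

Our contribution is to use the first direction inside the proof of the second. Every implication to be proved has $\alpha$ at one end, so $(*)$ is always available. Undefined values are thereby dealt with once, and the four reflected properties become one argument. This is also why the side condition on $J$ and strict positivity drop out: each served only to control undefined entries which the first direction already controls.

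## References

Arnold, B. C., and Press, S. J., 89, Compatible Conditional Distributions, *Journal of the American Statistical Association* 84: 152–156.

Boege, T., 25, On the Intersection and Composition Properties of Conditional Independence, arXiv:2504.11978.

Brook, D., 64, On the Distinction between the Conditional Probability and the Joint Probability Approaches in the Specification of Nearest-Neighbour Systems, *Biometrika* 51: 481–483.

Cozman, F. G., and Walley, P., 05, Graphoid Properties of Epistemic Irrelevance and Independence, *Annals of Mathematics and Artificial Intelligence* 45: 173–195.

Dawid, A. P., 79, Conditional Independence in Statistical Theory, *Journal of the Royal Statistical Society B* 41: 1–31.

Dawid, A. P., 01, Some Variations on Variation Independence, *Proc. Eighth International Workshop on Artificial Intelligence and Statistics*, 83–86.

Fink, A., 11, The Binomial Ideal of the Intersection Axiom for Conditional Probabilities, *Journal of Algebraic Combinatorics* 33; arXiv:0902.1495.

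Friedman, N., and Halpern, J. Y., 95, Plausibility Measures: A User's Guide, *Proc. Eleventh Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.4947.

Halpern, J. Y., 01, Conditional Plausibility Measures and Bayesian Networks, *Journal of Artificial Intelligence Research* 14; arXiv:cs/0005031.

Pearl, J., 88, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann.

Peters, J., 15, On the Intersection Property of Conditional Independence and its Application to Causal Discovery, *Journal of Causal Inference* 3; arXiv:1403.0408.

San Martín, E., Mouchart, M., and Rolin, J.-M., 05, Ignorable Common Information, Null Sets and Basu's First Theorem, Technical Report 0519, IAP Statistics Network.

Studený, M., 89, Multiinformation and Conditional Independence I, Research Report 1619, Institute of Information Theory and Automation, Prague.

Wilson, N., 94, Generating Graphoids from Generalised Conditional Probability, *Proc. Tenth Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.6852.
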